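# Sharp order of the efficiency lost by mapping a point pattern to the sphere: the $K$-function against short range Strauss interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete spatial randomness on a surface can be tested by mapping the point pattern to the sphere and computing the inhomogeneous $K$-function there. Simulations show that this can lose much of the power, but not whether a better mapping would avoid the loss. Here we find the order of the smallest possible loss. The surface is smooth and closed, or a convex polyhedron, with area $4\pi$ and Gaussian curvature $\kappa$. The alternative is a Strauss process with range $R$ and $n$ events, $2\le n\le R^{-3}$. Efficiency is the squared correlation between the score and the $K$-function at one radius. We optimise over the radius and over all Borel bijections for which the mapped intensity exists and is positive. For all sufficiently small $R$, the least loss of efficiency equals $R^{2/3}\int|\kappa-1|^{1/3}$ up to absolute constant factors. This order is attained by a discontinuous area preserving mapping that depends on $R$.

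## 1 Introduction

Second order methods for point patterns are well developed on the sphere $\mathbb S^2$ [1], but data such as molecules on a bacterial membrane lie on surfaces with far less symmetry. Ward, Cohen and Adams [2] proposed mapping a pattern from a convex surface $\mathbb D$ to $\mathbb S^2$. A Poisson process remains Poisson, so the inhomogeneous $K$-function of the image can be used to test for complete spatial randomness (CSR). The method has since been extended to marked patterns [3].

The mapping has a cost. In [2, Table 2] the rejection rate against one hard-core model falls from $1$ on the sphere to $0.002$ on an elongated ellipsoid. For topographic surfaces, [4] find by simulation that the analogous projection to the plane is less powerful than a statistic built from geodesic balls, and they leave the comparison with the spherical method open. Both studies use particular mappings. To our knowledge, no bound is known on what the best mapping can achieve.

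We answer this question for the $K$-function at one radius, against Strauss interaction of small range $R$. Almost all of the loss can be removed, and for smooth surfaces this needs no convexity, an extension raised in [2]. A loss of order $R^{2/3}\int_{\mathbb D}|\kappa-1|^{1/3}$ cannot be removed. This is much larger than the relative distortion $R^2$ that curvature forces within one interaction range. The obstruction appears at the intermediate scale $R^{1/3}$.

The problem is related to cartography. Milnor [5] bounds the worst distortion of maps without cuts, whilst [6, 7] trade cuts against distortion numerically. Our lower bound applies to merely measurable mappings, which have no derivative and no cuts of well defined length. Its proof borrows an idea from the reconstruction of random geometric graphs [8, 9]: short distances are read from common neighbourhoods and then added along paths. The additional difficulty here is that the errors and the density are chosen by an adversary. Our construction uses the classical Bolyai–Gerwien dissection [10].

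Section 2 gives the notation and states the problem. Section 3 treats fixed smooth mappings. Section 4 constructs an efficient mapping and Section 5 gives the matching lower bound. Section 6 considers cubes and ellipsoids, and Section 7 discusses the scope of the results. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathbb D\subset\mathbb R^3$ is either a smooth closed connected surface, not necessarily convex, or the boundary of a convex polyhedron. It has geodesic distance $d_{\mathbb D}$, balls $B(x,s)$ and area measure $\lambda_{\mathbb D}$, scaled so that $\lambda_{\mathbb D}(\mathbb D)=4\pi$. With $\kappa=0$ on a polyhedron, define
$$\mathcal I(\mathbb D)=\int_{\mathbb D}|\kappa-1|^{1/3}\,d\lambda_{\mathbb D}.$$
By Liebmann's theorem, $\mathcal I(\mathbb D)=0$ only for a unit sphere.

For smooth $\mathbb D$ put $\mathbb D_R=\mathbb D$. For a polyhedron let $\mathbb D_R$ be the set of points whose ball of radius $4R$ is isometric to a plane disc. Its complement has area $O(R^2)$.

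The letters $c,C$ denote positive absolute constants, which may change from line to line. Constants in $O(\cdot)$, and the meaning of "$R$ small", may depend on $\mathbb D$ and on quantities fixed before $R\to0$.

A Borel bijection $f:\mathbb D\to\mathbb S^2$ is *admissible* if the image of $\lambda_{\mathbb D}$ has a density $\tilde\rho:\mathbb S^2\to(0,\infty)$. Put $w=1/(\tilde\rho\circ f)$. For a range $R$ and a radius $r\in(0,\pi]$, write
$$A_1(x,y)=\mathbf 1[d_{\mathbb D}(x,y)\le R],\qquad A_2(x,y)=\mathbf 1[d_{\mathbb S^2}(f(x),f(y))\le r],$$
and $N_i(x)=\{y:A_i(x,y)=1\}$. For events $x_1,\dots,x_n$, the estimator of [2] is
$$\tilde K_f(r)=\frac{4\pi}{n(n-1)}\sum_{j\ne k}w(x_j)w(x_k)A_2(x_j,x_k).$$

### 2.2 Statement of the problem

We condition on $n$, so that under CSR the events are independent and uniform. The Strauss model [11] has density proportional to $\exp(\theta S_R)$ with respect to CSR, where $S_R=\sum_{j<k}A_1(x_j,x_k)$. It is regular for $\theta<0$ and clustered for $\theta>0$.

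The *efficiency* of a statistic $T$ is its Pitman efficacy divided by the Fisher information,
$$\operatorname{eff}(T)=\frac{\big(\partial_\theta\mathbb E_\theta T\,|_{\theta=0}\big)^2}{\operatorname{Var}(T)\operatorname{Var}(S_R)}=\operatorname{Corr}^2(T,S_R).$$
Variances are taken under CSR, and $\operatorname{eff}(T)=0$ if $\operatorname{Var}(T)$ is zero or infinite.

> We wish to determine the least loss
> $$\mathcal L(R,n)=1-\sup_{f,\,r}\operatorname{eff}(\tilde K_f(r)),$$
> where the supremum is over all admissible $f$ and all $r\in(0,\pi]$.

We assume $2\le n\le R^{-3}$. An event has about $nR^2/4$ neighbours within range $R$, so this includes both sparse and dense patterns.

## 3 Limitations of a fixed smooth mapping

A smooth mapping pulls small caps back to ellipses. This distortion is suggested in [2, 4] as a reason for lost power, and it can be quantified as follows.

**Proposition 1.** *Let $\mathbb D$ be smooth and let $f:\mathbb D\to\mathbb S^2$ be a fixed $C^1$ diffeomorphism whose derivative has singular values $s_1\ge s_2$. If $R\to0$ and $r\to0$ with $2\le n\le R^{-3}$, then*
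$$\limsup\operatorname{eff}(\tilde K_f(r))\le\frac{16}{\pi^2}\cdot\frac1{4\pi}\int_{\mathbb D}\frac{s_2}{s_1}\,d\lambda_{\mathbb D}.$$

*Proof.* See Appendix B. ∎

## 4 Construction of an efficient mapping from $\mathbb D$ to $\mathbb S^2$

Suppose that $\mathbb D$ is cut into pieces of size $L$, which are laid on the sphere. The cuts separate a fraction of order $R/L$ of the close pairs, and distortion affects a fraction of order $|\kappa-1|L^2$. These balance when $L^3=R/|\kappa-1|$. The pieces must also fill the sphere, and the following lemma allows us to fill the gaps cheaply.

**Lemma 1.** *Take two families of plane triangles, $M$ triangles in all, each of diameter at most $L$. There are finitely many convex polygons, of total perimeter at most $CML$, which can be placed rigidly and without overlap in the triangles of either family, and whose total area is the smaller of the two total areas.*

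*Proof.* See Appendix C. ∎

**Theorem 1.** *For all sufficiently small $R$ there is an area preserving admissible mapping $f_R$ such that, for all $2\le n\le R^{-3}$,*
$$1-\operatorname{eff}(\tilde K_{f_R}(R))\le C\,\mathcal I(\mathbb D)\,R^{2/3}.$$

*Proof.* See Appendix C. ∎

**Remark 1.** Since $f_R$ preserves area, it takes CSR on $\mathbb D$ to CSR on $\mathbb S^2$. The null distribution of $\tilde K_{f_R}$ is therefore the same for every surface.

## 5 A lower bound for all mappings

Given $f$ and $r$, we place two geometries on the set $\mathbb D$. The first is $(d_1,\mu_1)=(d_{\mathbb D},\lambda_{\mathbb D})$. The second is
$$d_2(x,y)=\frac Rr\,d_{\mathbb S^2}(f(x),f(y)),\qquad \mu_2=\omega\mu_1,\qquad \omega=\Big(\frac Rr\Big)^2w.$$
This is a sphere of radius $R/r$ with its area measure. In either geometry $N_i(x)$ is the ball of radius $R$ about $x$. We first show that high efficiency forces the two geometries to agree approximately at scale $R$.

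**Lemma 2.** *Let $R$ be small, $2\le n\le R^{-3}$, $f$ admissible and $r\in(0,\pi]$. Suppose that $1-\operatorname{eff}(\tilde K_f(r))\le\delta$, where $R\le\delta\le R^{1/2}$. Then $|r/R-1|\le C\sqrt\delta$, and there is a Borel set $G\subseteq\mathbb D_R$ on which $1/3\le\omega\le3$, such that*
$$(\mu_1+\mu_2)(G^c)+\int_G(\omega-1)^2d\mu_1+R^{-2}\iint_{G\times G}|A_1-A_2|\,d\mu_1d\mu_1\le C\delta.$$

*Proof.* See Appendix D. ∎

Define a local error by $e(a)=1$ for $a\notin G$ and, for $a\in G$,
$$\begin{aligned}e(a)=(\omega(a)-1)^2+R^{-2}\Big[&\mu_1(N_1(a)\setminus G)+\mu_2(N_2(a)\setminus G)\\&+\mu_1\big(G\cap(N_1(a)\triangle N_2(a))\big)+\int_{G\cap N_1(a)}(\omega-1)^2d\mu_1\Big].\end{aligned}$$
Since $\mu_i(N_i(a))\le4R^2$, Lemma 2 and Fubini's theorem give
$$\int_{\mathbb D}e\,d(\mu_1+\mu_2)\le C\delta.\tag{1}$$

For $V\subseteq\mathbb D$ put $\mathcal E(V)=R+\int_Ve\,d(\mu_1+\mu_2)$. The main step carries the agreement from scale $R$ to scale $R^{1/3}$.

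**Lemma 3.** *Fix an open set $V\subseteq\mathbb D$ containing no vertex, a compact set $U\subset V$ and $\Lambda>0$, and put $L=\Lambda R^{1/3}$. Under the assumptions of Lemma 2, for $R$ small and $\{i,i'\}=\{1,2\}$,*
$$(\mu_i\otimes\mu_i)\big\{(a,b):a\in U,\ d_i(a,b)\le L,\ d_{i'}(a,b)>d_i(a,b)+R\big\}\le C\,\frac{L^3}R\,\mathcal E(V).$$

*Proof.* See Appendix E. ∎

The proof joins $a$ to $b$ by steps of length at most $R$. Fluctuations of $\omega$ may affect the estimate of each step by $R\sqrt\delta$, which is too much to sum in absolute value. A Fourier argument shows that these terms cancel along most chains. Curvature can then be detected from the distances between four points.

**Theorem 2.** *There is $R_0>0$, depending only on $\mathbb D$, such that for all $R\le R_0$, all $2\le n\le R^{-3}$, all admissible $f$ and all $r\in(0,\pi]$,*
$$1-\operatorname{eff}(\tilde K_f(r))\ge c\,\mathcal I(\mathbb D)\,R^{2/3}.$$

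*Proof.* See Appendix F. ∎

Theorems 1 and 2 together answer the problem of Section 2.2.

**Corollary 1.** *Let $\mathbb D$ be a smooth closed connected surface or a convex polyhedron, of area $4\pi$. For $R$ below a threshold depending on $\mathbb D$, and for $2\le n\le R^{-3}$,*
$$c\,R^{2/3}\int_{\mathbb D}|\kappa-1|^{1/3}d\lambda_{\mathbb D}\;\le\;\mathcal L(R,n)\;\le\;C\,R^{2/3}\int_{\mathbb D}|\kappa-1|^{1/3}d\lambda_{\mathbb D},$$
*where $c$ and $C$ are absolute constants.*

## 6 Examples

### 6.1 Cube

Every convex polyhedron has $\mathcal I(\mathbb D)=4\pi$. For small $R$, the least loss on the cube therefore lies between two absolute multiples of $R^{2/3}$. The same two bounds hold on a box of any proportions once $R$ is small enough.

### 6.2 Ellipsoid

Take semi-axes $(a,a,b)$ with $b\ge a$ and area $4\pi$. The mapping used in [2] rescales the three axes. It has $s_1=1/a$, so $s_2/s_1=a^2s_1s_2$. Since $\int s_1s_2\,d\lambda_{\mathbb D}=4\pi$, Proposition 1 bounds its limiting efficiency by $16a^2/\pi^2$. This is below $0.26$ for the ellipsoid with $a=0.4$ simulated in [2], and it tends to zero with elongation.

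In contrast, Jensen's inequality and the Gauss–Bonnet theorem give $\mathcal I(\mathbb D)\le2^{1/3}\cdot4\pi$ on every smooth convex surface. The mapping $f_R$ thus has efficiency at least $1-CR^{2/3}$ for small $R$, with the same $C$ for all ellipsoids.

Small departures from the sphere are comparatively expensive. If $b/a=1+\varepsilon$, then at colatitude $\vartheta$ we have $\kappa-1=\varepsilon(4\cos^2\vartheta-\tfrac43)+O(\varepsilon^2)$. Hence $\mathcal I(\mathbb D)$ has order $\varepsilon^{1/3}$.

## 7 Discussion & Conclusion

At short range, the large loss of efficiency on elongated shapes is caused by the choice of mapping. The part caused by working on the sphere at all has order $R^{2/3}\mathcal I(\mathbb D)$. The geodesic pair count $S_R$ has efficiency one, so this is also the order of the advantage that an intrinsic analysis, in the spirit of [4], retains over the best spherical $K$-statistic.

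The results are asymptotic in $R$, and we have not made the constants explicit. The mapping $f_R$ is discontinuous and tuned to $R$. The lower bound concerns local efficiency at one optimally chosen radius. It does not bound the power of tests that take a supremum over radii, or of tests based on the $F$-, $H$- and $J$-functions. We do not know whether $R^{-2/3}\mathcal L(R,n)$ converges.

## Appendix A. Variances and local geometry

Put $P=\lambda_{\mathbb D}/4\pi$ and $p=R^2/4$. Norms of functions on $\mathbb D$ and $\mathbb D^2$ are taken in $L^2(P)$ and $L^2(P\otimes P)$. For a symmetric kernel $\phi\in L^2$ define
$$\bar\phi(x)=\int\phi(x,y)\,dP(y),\qquad\phi^\circ(x,y)=\phi(x,y)-\bar\phi(x)-\bar\phi(y)+\int\bar\phi\,dP.$$
Hoeffding's orthogonal decomposition [12] gives
$$\operatorname{Var}\sum_{j<k}\phi(x_j,x_k)=\binom n2\Big(\|\phi^\circ\|^2+2(n-1)\operatorname{Var}\bar\phi\Big),\tag{2}$$
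$$\|\phi-\phi^\circ\|^2=\|\phi\|^2-\|\phi^\circ\|^2\le2\|\bar\phi\|^2.\tag{3}$$

We use the following facts on $\mathbb D$ away from vertices, and on spheres with radius in $[1/2,2]$. In normal coordinates at $z$, for $|x|,|y|\le s$ and $s$ small, the area element is $(1+O(s^2))\,dx$ and
$$d(x,y)^2=|x-y|^2-\tfrac13\kappa(z)(x\wedge y)^2+O(s^3|x-y|^2),\tag{4}$$
where $x\wedge y=\det(x,y)$. This is the classical expansion [13]. The remainder carries the factor $|x-y|^2$ because it is smooth and vanishes to second order on the diagonal. In particular, distances are Euclidean up to a factor $1+O(s^2)$.

Let $\ell(\tau)$ be the area common to two unit discs with centres $\tau$ apart, so that $\ell'(\tau)=-\sqrt{4-\tau^2}$ on $[0,2]$. For $a\in\mathbb D_R$, or on such a sphere, it follows that
$$\operatorname{area}\big(B(a,R)\cap B(b,R)\big)=R^2\ell\big(d(a,b)/R\big)+O(R^4).\tag{5}$$

All balls of small radius $s$ have area at most $4s^2$. Thus $\bar A_1\le2p$ everywhere and $\bar A_1=p(1+O(R^2))$ on $\mathbb D_R$, which gives $\operatorname{Var}\bar A_1=O(R^6)$. For $n\le R^{-3}$ we obtain
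$$\|A_1\|^2=p(1+O(R^2)),\qquad n\operatorname{Var}\bar A_1=O(Rp),\qquad\operatorname{Var}S_R=\binom n2p\,(1+O(R)).\tag{6}$$
Finally, whenever $0<\operatorname{Var}T<\infty$,
$$1-\operatorname{eff}(T)=\min_{\beta\in\mathbb R}\frac{\operatorname{Var}(S_R-\beta T)}{\operatorname{Var}S_R}.\tag{7}$$

## Appendix B. Fixed smooth mappings

*Proof of Proposition 1.* Put $W(x,y)=w(x)w(y)A_2(x,y)$. Since $P(N_2(x))\to0$ uniformly, Cauchy–Schwarz and (3) give $\|W-W^\circ\|=o(\|W\|)$. In the polarised form of (2), the term involving $\bar A_1$ contributes $O(R^{1/2})$ to the correlation, by (6). Hence
$$|\operatorname{Corr}(\tilde K_f(r),S_R)|\le\frac{\langle A_1,W\rangle}{\sqrt p\,\|W\|}+o(1).$$
As $w$ is continuous and positive,
$$\langle A_1,W\rangle\sim\int w^2P(N_1\cap N_2)\,dP,\qquad\|W\|^2\sim\int w^4P(N_2)\,dP.$$
By Cauchy–Schwarz,
$$\operatorname{eff}(\tilde K_f(r))\le\int\frac{P(N_1(x)\cap N_2(x))^2}{p\,P(N_2(x))}\,dP(x)+o(1).$$
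Up to dilation by $1+o(1)$, the set $N_2(x)$ is an ellipse with semi-axes $r/s_1\le r/s_2$. This ellipse has area $\pi r^2/(s_1s_2)$ and meets the disc of radius $R$ in area at most $4Rr/s_1$. The integrand is therefore at most $16s_2/(\pi^2s_1)+o(1)$. ∎

## Appendix C. Construction of the mapping

*Proof of Lemma 1.* We dissect each triangle in three stages.

1. A triangle with longest side $b$ can be cut into three convex pieces that form a rectangle of length $b$ and height at most $b$.
2. Slice this rectangle lengthwise into $\lfloor L/b\rfloor$ equal strips and lay them end to end. The new rectangle has length in $(L/2,L]$.
3. The classical dissection between rectangles of equal area, with lengths within a factor two, turns it into a rectangle of length $L$ using three convex pieces [10].

The pieces at each stage have total perimeter at most $CL$. Superimposing two convex dissections of one figure gives a convex dissection whose total perimeter is at most the sum of the two. So each triangle becomes a rectangle of length $L$, using pieces of total perimeter at most $CL$.

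Stack the rectangles of each family, superimpose the two stacks, and keep the pieces of their common part. ∎

*Proof of Theorem 1.* If $\mathcal I(\mathbb D)=0$, take an isometry. Otherwise fix a small $\eta>0$, to be chosen last. Constants $C_{\mathbb D}$ depend only on $\mathbb D$.

**Step 1: area preserving charts.** Let $J(x)\,dx$ be the area element in normal coordinates at $z$. Define the *Lambert chart* at $z$ by
$$y=x\Big(2\int_0^1sJ(sx)\,ds\Big)^{1/2}=x\big(1-\kappa(z)|x|^2/24+O(|x|^3)\big).$$
Polar coordinates show that it preserves area, and geodesics through $z$ are straight lines in it. Its metric tensor is $I+\kappa(z)H(y)+O(|y|^3)$ for a fixed quadratic matrix function $H$. Its Christoffel symbols are $\kappa(z)$ times fixed linear functions, up to $O(|y|^2)$. We need two consequences.

(a) A *core* at $z$ is the geodesic quadrilateral with vertices $(\pm L/2,\pm L/2)$ in a Lambert chart at $z$. By the geodesic equation, each side differs from its chord by $\kappa(z)L^3$ times a fixed function, up to $O(L^4)$.

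Fix $t>0$, suppose $|\kappa(z)-1|\le t$, and compare with a core on $\mathbb S^2$. For small $L$, the two chart images have symmetric difference of area at most $CtL^4$. On their intersection the two length elements agree up to a factor $1+CtL^2$.

(b) A geodesic triangle of diameter at most $2L$, viewed in the Lambert chart at a vertex, contains a straight triangle with at least a fraction $1-C_{\mathbb D}L^2$ of its area.

To see this, note that two sides are straight. Rotate the chart so that the chord of the third is horizontal, at height $\varrho>0$, and write that side as the graph of a function $u$. The horizontal axis is a geodesic, so the geodesic equation gives $|u''|\le C_{\mathbb D}(|u|+|u'|)$. Since $u=\varrho$ at both ends, we have $|u'|\le CL\max|u''|$ and $|u-\varrho|\le CL^2\max|u''|$. Hence $|u-\varrho|\le C_{\mathbb D}L^2\varrho$. The triangle therefore lies between the dilations of the straight triangle by $1\pm C_{\mathbb D}L^2$ about the origin.

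**Step 2: grids.** Partition $\mathbb D$ into finitely many small convex geodesic triangles $\Delta$. Choose them so that $\kappa$ varies by at most $\eta$ on each, and each lies in a chart with metric tensor within $\eta^2$ of the identity. On a polyhedron, use triangles within faces and regard them as plane triangles.

Partition $\mathbb S^2$ into lunes $\Sigma_\Delta$ with the same areas $|\Delta|$. Subdivide each lune into finitely many small triangles with the same chart property. For each $\Delta$ put
$$t=\sup_\Delta|\kappa-1|+\eta,\qquad L=(R/t)^{1/3}.$$

In the chart of $\Delta$, draw the rectangular grid whose lines are alternately $L$ and $\eta L$ apart. Every node is a corner of exactly one $L\times L$ cell. Move the corners of each such cell to the vertices of a core at its centre, aligned with the grid. For small $R$ each node moves by at most $C\eta^2L$. Joining neighbouring nodes by geodesics therefore gives a tiling by convex geodesic quadrilaterals.

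The number of cores inside $\Delta$ lies between $(1\pm C\eta)|\Delta|/L^2$. Each other tile meets $\Delta$ in a convex polygon with at most seven sides, which we triangulate.

Do the same in the triangles of $\Sigma_\Delta$, with the same $L$. Make the two numbers of cores equal by splitting surplus cores into triangles. Each of $\Delta$ and $\Sigma_\Delta$ now consists of cores and a *remainder*. The remainder has area at most $C\eta|\Delta|$, and consists of at most $C|\Delta|/L^2$ geodesic triangles of diameter at most $2L$. By (a), the areas of the two remainders differ by at most $CtL^2|\Delta|$.

**Step 3: the mapping.** Pair the cores of $\Delta$ with those of $\Sigma_\Delta$. For each pair, take the intersection of the two chart images as a *piece*. Replace each remainder triangle by the straight triangle from (b), and apply Lemma 1, with $3L$ in place of $L$, to obtain further pieces.

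Each piece is a plane set with area preserving embeddings into both $\mathbb D$ and $\mathbb S^2$. On its interior, let $f_R$ be the resulting transition map. What is left of $\mathbb D$ and $\mathbb S^2$ are uncountable Borel sets of equal area. We match them by an area preserving Borel bijection [14, Theorems 15.6 and 17.41].

**Step 4: the loss.** Take $r=R$. There are three contributions to $R^{-2}\int_\Delta\lambda_{\mathbb D}(N_1(x)\setminus N_2(x))\,d\lambda_{\mathbb D}(x)$.

- The part of $\Delta$ outside the pieces has area at most $(Ct+C_{\mathbb D}\eta)L^2|\Delta|$.
- The pieces have total perimeter at most $C|\Delta|/L$. Their points within chart distance $2R$ of the boundary have area at most $CR|\Delta|/L$.
- Let $x$ be any other point, in a piece on which lengths are distorted by at most $1+\sigma$. Then $B(x,R/(1+\sigma))\subseteq N_2(x)$, so $\lambda_{\mathbb D}(N_1(x)\setminus N_2(x))\le C\sigma R^2+O(R^4)$. Here $\sigma\le CtL^2$ on cores. On the remainder, whose area is at most $C\eta|\Delta|$, we have $\sigma\le C_{\mathbb D}L^2$.

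Since $t\ge\eta$, the total is at most $(Ct^{1/3}+C_{\mathbb D}\eta^{1/3})R^{2/3}|\Delta|$. Also $t\le|\kappa-1|+2\eta$ on $\Delta$, and $\|A_2\|^2-\|A_1\|^2=O(R^4)$. Summing over $\Delta$ gives
$$\|A_1-A_2\|^2=2\|A_1(1-A_2)\|^2+O(R^4)\le\big(C\mathcal I(\mathbb D)+C_{\mathbb D}\eta^{1/3}\big)R^{2/3}p.$$

As $w=1$ and $\bar A_2$ is constant, (2), (6) and (7) give
$$1-\operatorname{eff}(\tilde K_{f_R}(R))\le2\|A_1-A_2\|^2/p+O(R).$$
Choose $\eta$ with $C_{\mathbb D}\eta^{1/3}\le\mathcal I(\mathbb D)$. ∎

## Appendix D. From efficiency to geometry

In Appendices D–F, all estimates and thresholds are uniform in $f$, $r$, $n$ and $\delta$.

*Proof of Lemma 2.* The statistic has finite variance and a non-negative kernel, so that kernel lies in $L^2$. By (2), (6) and (7), there is a real $\beta$ such that
$$\phi(x,y)=A_1(x,y)-\beta w(x)w(y)A_2(x,y)\quad\text{satisfies}\quad\|\phi^\circ\|^2\le2\delta p.$$

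**Step 1: removing the centring.** We claim that $P(N_2(x))\le1/8$ for every $x$. Suppose not. A cap of radius $r$ is covered by $C$ caps of radius $r/2$, so there is a set $E$ with $P(E)\ge c$ and $A_2=1$ on $E\times E$. On $E\times E$ the kernel $A_1-\phi^\circ$ then has rank at most three.

Partition $\mathbb D$ into $O(1/p)$ sets of diameter at most $R$. Cauchy–Schwarz gives $\|A_1\mathbf 1_{E\times E}\|^2\ge c_{\mathbb D}p$ for some $c_{\mathbb D}>0$. By Schur's test, the operator with this kernel has norm at most $2p$. Its squared Hilbert–Schmidt distance from any operator of rank at most three is thus at least $c_{\mathbb D}p-12p^2$. This contradicts $\|\phi^\circ\|^2\le2R^{1/2}p$, and proves the claim.

Each $\phi(x,\cdot)$ is therefore supported on a set of probability at most $1/4$, so $\|\bar\phi\|^2\le\|\phi\|^2/4$. By (3),
$$\|\phi\|^2\le4\delta p.\tag{8}$$
In particular $\beta>0$. Put $v=\sqrt\beta\,w$.

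**Step 2: $v$ is mostly near one.** Let $\chi(s)=\min(1,s^2)$ and $u=\log v$. If $A_1(x,y)=1$, then $\phi(x,y)$ equals $1$ or $1-v(x)v(y)$. In both cases $\chi(u(x)+u(y))\le4\phi(x,y)^2$.

For $y,z\in B(x,R/2)$, write
$$2u(x)=(u(x)+u(y))+(u(x)+u(z))-(u(y)+u(z)).$$
This gives $\chi(u(x))\le C(\phi(x,y)^2+\phi(x,z)^2+\phi(y,z)^2)$. Average over $y,z$ and integrate over $x\in\mathbb D_R$ to obtain
$$\int_{\mathbb D_R}\chi(u)\,dP\le C\|\phi\|^2/p\le C\delta.$$

Let $G=\{x\in\mathbb D_R:1/2\le v(x)\le2\}$. On $G\times G$ we have $|\phi|\ge1/4$ wherever $A_1\ne A_2$. Hence
$$P(G^c)+\int_G(v-1)^2dP+\frac1p\iint_{G\times G}|A_1-A_2|\,dP\,dP\le C\delta.\tag{9}$$
With (6), it follows that $\iint_{G\times G}A_i\,dP\,dP$ is within $C\delta p$ of $p$ for $i=1,2$.

**Step 3: large weights.** Put $Q=vP$. Its image under $f$ is $\sqrt\beta$ times the uniform distribution on $\mathbb S^2$. So
$$q=Q(N_2(x))=\sqrt\beta\,(1-\cos r)/2$$
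does not depend on $x$, and $q\ge\frac12\iint_{G\times G}A_2\,dP\,dP\ge p/4$.

Pull back to $\mathbb D$ the Voronoi cells of a maximal $r/2$-separated subset of $\mathbb S^2$. Each cell has $Q$-mass at least $cq$, and $A_2=1$ for all pairs within a cell. Call a cell *light* if $\{v<1/2\}$ carries at least half of its $Q$-mass. The light cells have total $Q$-mass at most $2Q(v<1/2)\le P(G^c)$.

Now let $x$ lie in a cell that is not light, with $v(x)\ge4$. For $y$ in that cell with $v(y)\ge1/2$, we have $v(x)v(y)\ge2$, and so $\phi(x,y)^2\ge v(x)v(y)/2$. Thus $\int\phi(x,y)^2dP(y)\ge cp\,v(x)$. By (8), such $x$ have total $Q$-mass at most $C\delta$. Therefore
$$Q(G^c)\le Q(v\ge4)+4P(G^c)\le C\delta.\tag{10}$$

**Step 4: the scale.** By (9) and (10), $\sqrt\beta=Q(\mathbb D)$ is within $C\sqrt\delta$ of $1$. Also $q\,Q(\mathbb D)=\iint A_2\,dQ\,dQ$. Pairs outside $G\times G$ contribute at most $2qQ(G^c)$ to this integral. The remaining pairs contribute $\iint_{G\times G}(A_1-\phi)\,dP\,dP$.

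On $G\times G$ the support of $\phi$ has measure at most $Cp$. By (8), the last integral is therefore within $C\sqrt\delta\,p$ of $p$. Hence $|q/p-1|\le C\sqrt\delta$, and so $|r/R-1|\le C\sqrt\delta$.

It follows that $|\omega/v-1|\le C\sqrt\delta$. The lemma now follows from (9) and (10). ∎

## Appendix E. From scale $R$ to scale $R^{1/3}$

*Proof of Lemma 3.* Let $\nu$ be the restriction of $\mu_2-\mu_1$ to $G\cap V$. Then $|\nu|\le2\mu_1$ and $|\nu|\le2\mu_2$.

**Step 1: comparing lenses.** Let $a,b\in G$, with $N_1(a)\subseteq V$ and $\varepsilon=e(a)+e(b)\le1$. Put
$$\tau_1=\frac{d_1(a,b)}R,\qquad\tau_2=\frac{d_2(a,b)}R,\qquad Y=R^{-2}\nu(N_i(a)\cap N_i(b)).$$
Let $I=G\cap N_1(a)\cap N_1(b)\cap N_2(a)\cap N_2(b)$. By the definition of $e$, each lens $N_j(a)\cap N_j(b)$, $j=1,2$, exceeds $I$ by a set of $\mu_j$-measure at most $CR^2\varepsilon$.

Moreover $\mu_2(I)-\mu_1(I)=\nu(I)$, and $|\nu(I)|\le CR^2\sqrt{e(a)}$ by Cauchy–Schwarz. Applying (5) in both geometries gives
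$$|\ell(\tau_2)-\ell(\tau_1)-Y|\le C\varepsilon+O(R^2),\qquad|Y|\le C\sqrt\varepsilon.\tag{11}$$
The same argument with $b=a$ gives
$$R^{-2}|\nu(N_i(a))|\le Ce(a)+O(R^2).\tag{12}$$

**Step 2: chains.** Work in geometry $i$, and choose a maximal $L$-separated set of points $z\in U$. There are $O(L^{-2})$ of them. Their balls of radius $L$ cover $U$, and their balls $B_z$ of radius $4L$ overlap at most $C$ times.

Fix $z$, use normal coordinates on $B_z$, and put $\mathcal E_z=\int_{V\cap B_z}e\,d\mu_i$. Let $g$ be the Lebesgue density of $\nu$ in this chart, extended by zero. Then $\int g^2\le C\mathcal E_z$.

Let $k=\lceil4L/R\rceil$. A pair with $d_i(z,a)\le L$ and $d_i(a,b)\le L$ can be written as $(x,x+kh)$, where
$$|x|\le L,\qquad|h|\le2L/k\le R/2.$$
Its *chain* is $x_j=x+jh$, $0\le j\le k$. Give this set of $(x,h)$ the measure $d\mathbb M=R^{-2}dx\,dh$. Under this parametrisation, $\mu_i\otimes\mu_i\le CL^2\,\mathbb M$.

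By (4), the ball $N_i(x_j)$ differs from the Euclidean disc $x_j+\mathsf B$ of radius $R$ only within $x_j+\mathsf A$, where $\mathsf A$ is a fixed annulus of area $O(L^2R^2)$. Put $m(x)=R^{-2}\int_{\mathsf A}|g(x+y)|\,dy$. Then
$$\int m=O(L^2)\int|g|=O(L^3)\Big(\int g^2\Big)^{1/2}\le C\mathcal E_z+O(L^6).\tag{13}$$
Define
$$\psi_h=\mathbf 1_{\mathsf B\cap(h+\mathsf B)}-\frac{\ell(|h|/R)}\pi\mathbf 1_{\mathsf B},\qquad Z(x,h)=R^{-2}\int g(x+y)\psi_h(y)\,dy.$$
Note that $\int\psi_h=0$. For a small absolute constant $c_1$, call a chain *regular* if

1. $\sum_{j=0}^k(e\mathbf 1_V+m)(x_j)\le c_1$;
2. $x_{j+1}\in N_1(x_j)$ whenever $j<k$ and $x_j\in G\cap V$;
3. $\big|\sum_{j<k}Z(x_j,h)\big|\le1/2$.

**Step 3: regular chains are not stretched.** Take a regular chain with $x_0\in U$. For small $R$, the $6L$-neighbourhood of $U$ in $d_1$ lies in $V$. Conditions 1 and 2 then show, by induction on $j$, that $d_1(x_0,x_j)\le jR$, that $N_1(x_j)\subseteq V$, and that $x_j\in G$.

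So Step 1 applies to each pair $(x_j,x_{j+1})$. By (12),
$$|Y-Z(x_j,h)|\le Ce(x_j)+2m(x_j)+m(x_{j+1})+O(R^2).$$
We have $\tau_i=|h|/R+O(L^2)$. For small $c_1$, (11) and the monotonicity of $\ell$ force $\tau_1,\tau_2\le1$. On $[0,1]$ we have $|\ell'|\ge\sqrt3$ and $|\ell''|\le1$. Hence $|\tau_2-\tau_1|\le C\sqrt\varepsilon+O(R^2)$, and Taylor's formula gives
$$\Big|\tau_2-\tau_1-\frac{Z(x_j,h)}{\ell'(|h|/R)}\Big|\le C(e+m)(x_j)+C(e+m)(x_{j+1})+O(L^4).$$
Sum over $j$, noting that $kL^4\to0$. For small $c_1$, conditions 1 and 3 yield
$$d_{i'}(x_0,x_k)\le\sum_{j<k}d_{i'}(x_j,x_{j+1})\le\sum_{j<k}d_i(x_j,x_{j+1})+R/2.$$

Finally, $x_j\wedge x_{j+1}=x\wedge h$ and $x_0\wedge x_k=k\,(x\wedge h)$. By (4), the last sum equals $d_i(x_0,x_k)+O(L^4)$. Since $L^4=o(R)$, we conclude that $d_{i'}(x_0,x_k)\le d_i(x_0,x_k)+R$.

**Step 4: few chains are irregular.** By Markov's inequality and (13), condition 1 fails on a set of $\mathbb M$-measure at most $Ck(\mathcal E_z+O(L^6))$.

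Condition 2 always holds if $i=1$. If $i=2$, a failure at step $j$ means that $x_j\in G\cap V$ and $x_{j+1}\in N_2(x_j)\setminus N_1(x_j)$. This last set has $\mu_2$-measure at most $3R^2e(x_j)$. The substitution $(x,h)\mapsto(x_j,x_{j+1})$ has Jacobian one, so all such failures have total $\mathbb M$-measure at most $Ck\mathcal E_z$.

For condition 3, put $F_k(s)=|\sum_{j<k}\exp(\mathrm ijs)|^2$. Plancherel's theorem gives
$$\int_{\mathbb R^2}\Big|\sum_{j<k}Z(x+jh,h)\Big|^2dx=\frac1{4\pi^2}\int|\hat g(\xi)|^2\,|R^{-2}\hat\psi_h(\xi)|^2\,F_k(\xi\cdot h)\,d\xi.$$
Since $\psi_h$ has integral zero, $|R^{-2}\hat\psi_h(\xi)|\le C\min(1,R|\xi|)$. Since $F_k$ has integral $2\pi k$ over each period,
$$R^{-2}\int_{|h|\le R/2}F_k(\xi\cdot h)\,dh\le\frac1R\int_{-R/2}^{R/2}F_k(|\xi|s)\,ds\le k\Big(1+\frac{2\pi}{R|\xi|}\Big).$$
Combining these bounds gives
$$\int\Big|\sum_{j<k}Z(x_j,h)\Big|^2d\mathbb M\le Ck\int g^2\le Ck\mathcal E_z.$$
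By Chebyshev's inequality, condition 3 fails on a set of $\mathbb M$-measure at most $Ck\mathcal E_z$.

By Step 3, every pair counted in the lemma has an irregular chain for some $z$. These pairs therefore have measure at most
$$CL^2k\Big(\sum_z\mathcal E_z+O(L^4)\Big)\le C\,\frac{L^3}R\,\mathcal E(V).\qquad∎$$

## Appendix F. The curvature obstruction

*Proof of Theorem 2.* We may assume that $\mathcal I(\mathbb D)>0$. Put $\delta=\max\{R,1-\operatorname{eff}(\tilde K_f(r))\}$. If $\delta>R^{1/2}$ the conclusion is immediate for small $R$, so assume that Lemma 2 applies.

Fix an open set $V$ without vertices on which $|\kappa-1|\ge t>0$, and a compact set $U\subset V$. We claim that, for small $R$,
$$\mathcal E(V)\ge c\,t^{1/3}\lambda_{\mathbb D}(U)\,R^{2/3}.\tag{14}$$

Put $L=(C_0R/t)^{1/3}$, where $C_0$ is a large absolute constant. Consider quadruples $(a_0,a_1,a_2,a_3)$ with the following properties in geometry 1:

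- $a_0\in U$;
- $\varrho_j=d_1(a_0,a_j)\in[L/8,L/4]$ for $j=1,2,3$;
- the three angles $\alpha_{jk}$ at $a_0$, between the geodesics to $a_j$ and $a_k$, lie in $[7\pi/12,3\pi/4]$.

These quadruples have $\mu_1^{\otimes4}$-measure at least $c\lambda_{\mathbb D}(U)L^6$. Call a pair *distorted* if $|d_1-d_2|>R$.

**Every such quadruple contains a distorted pair.** Suppose that one does not. Let $\bar\alpha_{jk}$ be the angle at $a_0$ in the plane triangle with the same $d_1$ side lengths as $a_0a_ja_k$. By (4),
$$\cos\bar\alpha_{jk}=\cos\alpha_{jk}+\tfrac16\kappa(a_0)\varrho_j\varrho_k\sin^2\alpha_{jk}+O(L^3).$$
This gives Legendre's formula,
$$\bar\alpha_{jk}=\alpha_{jk}-\tfrac16\kappa(a_0)\varrho_j\varrho_k\sin\alpha_{jk}+O(L^3).$$

Use primes for the corresponding angles in geometry 2, whose curvature is $(r/R)^2=1+o(1)$. As no pair is distorted, $|\bar\alpha'_{jk}-\bar\alpha_{jk}|\le CR/L$. The cosine formula in geometry 2 then gives $\alpha'_{jk}=\alpha_{jk}+O(L^2)$, and Legendre's formula holds there too.

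If three directions in a plane make pairwise obtuse angles, those angles sum to $2\pi$. Thus $\sum\alpha_{jk}=\sum\alpha'_{jk}=2\pi$. Summing Legendre's formula in each geometry and subtracting, we obtain
$$|\kappa(a_0)-(r/R)^2|\,L^2\le CR/L+O(L^3).$$
Hence $t\le Ct/C_0+o(1)$, which is false for large $C_0$ and small $R$.

**Counting distorted pairs.** Given one pair in a quadruple, the other two points range over a set of measure at most $CL^4$. Let $U'\subset V$ be a fixed compact neighbourhood of $U$. It follows that the distorted pairs $(a,b)$ with $a\in U'$ and $d_1(a,b)\le L/2$ have $\mu_1\otimes\mu_1$-measure at least $c\lambda_{\mathbb D}(U)L^2$.

We now bound the same measure from above.

- Pairs with a member outside $G$ have measure at most $CL^2\mathcal E(V)$.
- Pairs with $d_2>d_1+R$ are covered by Lemma 3, applied to $U'$ with $i=1$.
- The remaining pairs satisfy $d_1>d_2+R$, so that $d_2\le L$. They lie in $G\times G$, where $\mu_1\le3\mu_2$, and are covered by Lemma 3 with $i=2$.

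Thus $c\lambda_{\mathbb D}(U)L^2\le CL^3\mathcal E(V)/R$, which is (14).

**Summing over the surface.** Away from vertices $\kappa$ is continuous. We can therefore fix finitely many disjoint open sets $V_j$ without vertices, and compact sets $U_j\subset V_j$, such that $t_j=\inf_{V_j}|\kappa-1|>0$ and
$$\sum_jt_j^{1/3}\lambda_{\mathbb D}(U_j)\ge\tfrac12\mathcal I(\mathbb D).$$
Adding (14) over $j$ and using (1) gives
$$c\,\mathcal I(\mathbb D)R^{2/3}\le C\delta+O(R).$$
For small $R$ this yields $\delta\ge c\,\mathcal I(\mathbb D)R^{2/3}>R$. Hence $\delta=1-\operatorname{eff}(\tilde K_f(r))$, and the theorem follows. ∎
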